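# Distributed Sparse Linear Regression With Inexact Local Updates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mateos, Bazerque and Giannakis proved that their DQP-Lasso and D-Lasso algorithms reach the centralized Lasso estimate for every penalty coefficient $c>0$, provided that the agents solve their subproblems exactly. This paper removes that requirement. On any fixed connected network and for arbitrary data, both algorithms converge linearly if the subproblems are solved to a constant relative tolerance of order $[\Gamma(1+M/c)]^{-1/2}$. Here $\Gamma$ is the maximal commute time of the network and $M$ bounds the normalized local Gram matrices. No rank condition, error-bound constant or correction step is needed to set the tolerance. For DQP-Lasso on rings, its order cannot be improved. The result also settles the convergence of DCD-Lasso, which runs one coordinate sweep per iteration and was proposed without a convergence proof. With $q$ sweeps, convergence holds once $c$ exceeds a constant times $B\Gamma^{1/(2q)}$, where $B$ bounds the normalized Gram matrices and their triangular parts. Divergent examples show that, for fixed $q$ and a large number $J$ of agents, the worst-case threshold on $c$ has order $BJ^{1/q}$ on rings and $BJ^{3/(2q)}$ over all networks.**

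***Index Terms*—Alternating-direction method of multipliers, coordinate descent, distributed linear regression, Lasso, relative error.**

## I. Introduction

Suppose that each of $J$ networked agents holds responses $y_j\in\mathbb R^{N_j}$ and a regression matrix $X_j\in\mathbb R^{N_j\times p}$. Given $\lambda>0$, the agents seek a minimizer of the Lasso cost

$$
F(\beta):=\sum_{j=1}^J f_j(\beta)+\lambda\|\beta\|_1,\qquad f_j(\beta):=\tfrac12\|y_j-X_j\beta\|^2, \tag{1}
$$

while communicating only with their neighbors. The pooled problem may be under-determined, and its minimizer need not be unique.

Mateos, Bazerque and Giannakis [14] derived three algorithms for this task from the alternating-direction method of multipliers (ADMM). In DQP-Lasso each agent solves a local Lasso problem per iteration, and in D-Lasso it solves a linear system. Both converge for every penalty coefficient $c>0$ when these solutions are exact [14, Props. 2 and 4]. The third algorithm, DCD-Lasso, replaces the local Lasso solver by one cyclic coordinate sweep. For it, [14, Prop. 3] shows that the limit is optimal *if it exists*. Convergence for large $c$ is argued there only informally.

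Later work supplied rates for exact iterations. These cover smooth strongly convex costs [16], and nonsmooth costs with polyhedral structure through error bounds [11], [19], [20].

For inexact iterations, the classical guarantees require summable errors or summable relative tolerances [7], [15], so the local problems must be solved ever more accurately. A constant relative tolerance can make the proximal point method diverge. The usual remedy is to alter the iteration by a correction step [8], [17]. One can also absorb a constant tolerance into a linear rate, but the tolerance then depends on an error-bound constant, which is hard to compute and can be arbitrarily poor. The closest result is that of Yue, Yang, Wang and Yuan [21], who allow a constant tolerance in ADMM for the Lasso without a correction. They solve the linear system in the sample space, so the error lies in the row space of the design and the curvature of the loss absorbs it. The error of a coordinate sweep need not lie in that space.

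Results on inexpensive ADMM updates do not cover DCD-Lasso either. Chang, Hong and Wang [3] use a proximal gradient step in place of the sweep. Gauss–Seidel updates with a coupled objective have been analyzed with a reduced dual step [10], with two blocks or random permutations [5], and in combination with Jacobi updates [18]. Multi-block ADMM can diverge when the constraints couple the blocks [4], and extra sweeps have been observed to help [6]. In DCD-Lasso, by contrast, the constraints act on each coordinate separately.

This paper shows that the convergence theorem of [14] holds under *arbitrary* local errors of constant relative size, for every $c>0$ and with a linear rate. The tolerance depends only on the graph and on the size of the local Gram matrices relative to $c$. For DQP-Lasso on rings, it is optimal up to an absolute constant. It yields a convergence theorem for DCD-Lasso with any fixed number of sweeps. The resulting condition on $c$ has the correct order on large rings and on the worst networks of a given large size.

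The proof combines the augmented Lagrangian with an energy of successive differences, as Hong [9] did for smooth nonconvex problems. The passage to a linear rate follows the error-bound approach of Luo and Tseng [13]. The argument of [9] bounds dual increments through Lipschitz continuity of the gradient, which fails for (1). Here that step is replaced by a sign-preserving decomposition of the local estimates.

Section II states the problem. Section III treats general local solvers, and Section IV treats coordinate descent. Section V discusses what remains open. Proofs are collected in the Appendix.

## II. Problem Statement

### A. Network and Cost

The agents form a fixed, connected, simple undirected graph with $J\ge2$ vertices. Agent $j$ has neighborhood $\mathcal N_j$ and degree $d_j$. Let $D:=\mathrm{diag}(d_j)$, let $L$ be the Laplacian, and put $Q:=2D-L\succeq0$ and $\mathrm{vol}:=\sum_jd_j$. Write $\|u\|_A^2:=u^TAu$. Unmarked norms are Euclidean or spectral.

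Two graph parameters will appear. The first is the spectral gap $\nu\in(0,2]$, the smallest positive eigenvalue of $D^{-1}L$. The second is

$$
\Gamma:=\mathrm{vol}\cdot\max_{j,j'}\ \max_{u:\,Lu\ne0}\frac{(u_j-u_{j'})^2}{u^TLu}. \tag{2}
$$

The inner maximum is the effective resistance between $j$ and $j'$, so $\Gamma$ is the maximal commute time of the random walk on the graph [2]. Always $1\le\Gamma\le J^3$. On a ring, $\Gamma\le J^2/2$ and $\nu=1-\cos(2\pi/J)\le2\pi^2/J^2$.

Let $H_j:=X_j^TX_j$ and $F^*:=\min F$. The Lasso cost grows quadratically on its sublevel sets [1], [12]. That is, for every finite $\bar F$ there is $\alpha>0$ such that

$$
F(\beta)-F^*\ge\alpha\,\mathrm{vol}\cdot\mathrm{dist}^2(\beta,\arg\min F)\quad\text{whenever }F(\beta)\le\bar F. \tag{3}
$$

The constant $\alpha$ will enter the rate, but none of the conditions for convergence.

### B. Inexact Local Updates

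Agent $j$ keeps an estimate $\beta_j$ and a price vector $\mu_j$, denoted $\mathbf p_j$ in [14]. Iteration $k\ge1$ ends with

$$
\mu_j(k)=\mu_j(k-1)+c\sum_{j'\in\mathcal N_j}[\beta_j(k)-\beta_{j'}(k)]. \tag{4}
$$

Initial values are arbitrary subject to $\sum_j\mu_j(0)=0$. This includes the zero initialization and the warm starts of [14]. Fix a tolerance $\eta\ge0$.

**Algorithm 1: Inexact DQP-Lasso.** At iteration $k$, agent $j$ forms

$$
\varphi_{jk}(\beta):=f_j(\beta)+\frac\lambda J\|\beta\|_1+\mu_j(k-1)^T\beta+c\sum_{j'\in\mathcal N_j}\Big\|\beta-\frac{\beta_j(k-1)+\beta_{j'}(k-1)}2\Big\|^2.
$$

It accepts any $\beta_j(k)$ that has a residual $\varepsilon_j(k)\in\partial\varphi_{jk}(\beta_j(k))$ with

$$
\|\varepsilon_j(k)\|\le\eta\,c\,d_j\,\|\beta_j(k)-\beta_j(k-1)\|. \tag{5}
$$

It then exchanges estimates with its neighbors and applies (4).

**Algorithm 2: Inexact D-Lasso.** Agent $j$ also keeps vectors $\gamma_j$ and $v_j$. With $\mathcal S$ denoting soft thresholding, it computes

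$$
\beta_j(k)=\frac{\mathcal S\Big(c\gamma_j-\mu_j-v_j+c\sum_{j'\in\mathcal N_j}(\beta_j+\beta_{j'}),\ \lambda/J\Big)}{c(2d_j+1)},
$$

where the right side is evaluated at iteration $k-1$. It accepts any $\gamma_j(k)$ whose residual

$$
\varepsilon_j(k):=(cI+H_j)\gamma_j(k)-X_j^Ty_j-c\beta_j(k)-v_j(k-1)
$$

satisfies

$$
\|\varepsilon_j(k)\|\le\eta\,c\,\|\gamma_j(k)-\gamma_j(k-1)\|. \tag{6}
$$

It then sets $v_j(k)=v_j(k-1)+c[\beta_j(k)-\gamma_j(k)]$, exchanges estimates, and applies (4).

For $\eta=0$ these are the algorithms of [14]. Tests (5) and (6) are local, and the communication per iteration is unchanged.

## III. Convergence Under a Constant Relative Tolerance

Put $n_j:=d_j$ for Algorithm 1 and $n_j:=1$ for Algorithm 2. Let $M$ be any number such that

$$
\|H_j\|\le Mn_j\quad\text{for all }j. \tag{7}
$$

**Proposition 1:** *There are absolute constants $\eta_0\in(0,1/4]$ and $C$ with the following property. Let the graph be connected, let the data satisfy (7), and let $c>0$. If*

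$$
\eta\le\frac{\eta_0}{\sqrt{\Gamma(1+M/c)}}, \tag{8}
$$

*then for every run of Algorithm 1 or Algorithm 2 there is a minimizer $\hat\beta$ of (1) such that*

$$
\max_j\|\beta_j(k)-\hat\beta\|=O\big(e^{-k/(CT)}\big),\qquad T:=\Gamma\Big(1+\frac Mc\Big)+\frac1\alpha\Big(c+\frac{M^2\Gamma}{c}\Big). \tag{9}
$$

*Here $\alpha$ is the constant in (3) for a level $\bar F$ determined by the iterates with $k\le2$.*

Taking $\eta=0$ recovers Propositions 2 and 4 of [14].

*Remark 1 (Choosing the Tolerance):* Condition (8) does not involve the responses, $\lambda$, the starting point, or any lower bound on curvature. Since $\Gamma\le J^3$, bounds on $J$ and $M$ suffice to select $\eta$. The errors may be adversarial, so agents may use different solvers and change them between iterations.

The next result shows that the dependence of (8) on $\Gamma$, $M$ and $c$ cannot be improved for Algorithm 1.

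**Proposition 2:** *Let the graph be a ring with $J\ge4$, and let $c,M,\lambda>0$. If*

$$
\eta\ge\frac{30}{\sqrt{\Gamma(1+M/c)}},
$$

*then there are data with $p=4$ that satisfy (7) and have a unique Lasso solution, and a run of Algorithm 1 from an admissible initialization, in which no local estimate converges.*

## IV. Coordinate Descent Distributed Lasso

### A. Convergence

In DCD-Lasso with $q$ sweeps, agent $j$ starts from $\beta_j(k-1)$ and minimizes $\varphi_{jk}$ over coordinates $1,\dots,p$ in turn, $q$ times. The result is $\beta_j(k)$, and (4) follows. Each coordinate step is a scalar soft-thresholding operation. The case $q=1$ is Algorithm 2 of [14].

Let $U_j$ be the strictly upper triangular part of $H_j$, and let $B>0$ satisfy

$$
\max\{\|H_j\|,\|U_j\|\}\le Bd_j\quad\text{for all }j. \tag{10}
$$

Splitting $U_j$ into dyadic blocks gives $\|U_j\|\le\lceil\log_2p\rceil\|H_j\|$. Hence the smallest $B$ exceeds the smallest $M$ for Algorithm 1 by at most a logarithmic factor.

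**Proposition 3:** *There is an absolute constant $C'$ with the following property. Let the graph be connected and let the data satisfy (10). Suppose that either*

$$
\text{(a)}\quad c\ge C'B\,\Gamma^{1/(2q)},\qquad\text{or}\qquad\text{(b)}\quad q\ge C'\Big(1+\frac{B^2}{c^2}\Big)\log\Big(J+\frac Bc\Big).
$$

*Then the local estimates of DCD-Lasso with $q$ sweeps converge to a common minimizer of (1), at the rate (9) with $M=B$.*

Part (a) with $q=1$ proves the convergence anticipated in [14]. The condition is $c\ge C'B\sqrt\Gamma$, and then $T=O(\Gamma+c/\alpha)$. Part (b) restores convergence for every $c>0$, with a number of sweeps that is fixed in advance and logarithmic in the network size.

### B. Divergence

A restriction on $c$ is necessary even when all local costs are strongly convex.

**Proposition 4:** *For each $q\ge1$ there is $\nu_q>0$, with $\nu_1=2$, such that the following holds. For every connected graph with $\nu\le\nu_q$ and all $c>0$, $\lambda\ge0$, there are data satisfying (10) with*

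$$
B=10^3c\,\nu^{1/(2q)}
$$

*for which DCD-Lasso with $q$ sweeps, initialized at zero, has $\limsup_k\max_j\|\beta_j(k)\|^{1/k}>1$. Every $X_j$ has full column rank. The dimension is $p=3$ if $q=1$, and $p=2q+4$ otherwise.*

For $q=1$ this covers every connected graph.

Let $c_q^*$ be the infimum of all $c_0$ such that DCD-Lasso with $q$ sweeps converges from zero for every $c>c_0$, every $\lambda>0$, and all data satisfying (10).

**Corollary 1:** *If the graph is connected and $\nu\le\nu_q$, then*

$$
10^{-3}B\,\nu^{-1/(2q)}\le c_q^*\le C'B\,\Gamma^{1/(2q)}. \tag{11}
$$

*For fixed $q$ and $J\to\infty$, one has $c_q^*=\Theta(BJ^{1/q})$ on rings. The maximum of $c_q^*$ over connected graphs with $J$ vertices is $\Theta(BJ^{3/(2q)})$.*

Indeed, (11) combines Propositions 3 and 4, and the ring estimates are those of Section II-A. For the last claim, the upper bound follows from $\Gamma\le J^3$. For the lower bound, join two cliques of size $\lfloor J/3\rfloor$ by a path through the remaining vertices. Let $u$ equal $1$ on one clique and $-1$ on the other, and vary linearly along the path. Then $\mathbf 1^TDu=0$, $u^TLu=O(1/J)$ and $u^TDu=\Omega(J^2)$. Hence $\nu=O(J^{-3})$.

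*Remark 2 (Least Squares):* For $\lambda=0$, Propositions 1 and 3(a) hold with $2/\nu$ in place of $\Gamma$; see the end of Appendix A. The one-sweep threshold for least squares is therefore $\Theta(B/\sqrt\nu)$ on every connected graph.

## V. Discussion

The algorithms of [14] do not need exact local solutions, or increasingly accurate ones. A fixed relative tolerance preserves convergence to the centralized estimate, including for under-determined problems. For coordinate descent, the guarantee trades local work against the penalty coefficient. On a large ring, one sweep requires $c/B$ of order $J$ in the worst case, and two sweeps require order $\sqrt J$. With $O(\log J)$ sweeps, $c=B$ suffices on any connected network.

Two questions remain open. First, the two sides of (11) have the same order for fixed $q$ only when $\nu\Gamma$ is bounded. On the complete graph they differ by a factor of order $J^{1/(2q)}$, and the threshold for $\lambda>0$ is not determined here. Second, optimality of (8) is proved for DQP-Lasso but not for D-Lasso. The absolute constants have not been optimized.

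## Appendix

### A. Proof of Proposition 1

Divide $X_j$ and $y_j$ by $\sqrt c$, and divide $\lambda$, $\mu_j$, $v_j$ and $\varepsilon_j$ by $c$. The estimates are unchanged, while $F$, $M$ and $\alpha$ are divided by $c$. We may therefore assume $c=1$. Put $b:=\Gamma(1+M)$, and note that $\eta\le1/4$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

Stack the vectors $\beta_j(k)$ into $x_k\in\mathbb R^{Jp}$, and stack $\gamma_k,v_k,\mu_k,\varepsilon_k$ likewise. The graph matrices act blockwise. Let

$$
H:=\mathrm{diag}(H_j),\qquad f(x):=\sum_jf_j(x_j),\qquad h(x):=\frac\lambda J\|x\|_1,
$$

and write $\Delta a_k:=a_k-a_{k-1}$ for any sequence.

For Algorithm 2 put $\sigma:=1$. For Algorithm 1 put $\sigma:=0$, $\gamma_k:=x_k$ and $v_k:=\nabla f(x_k)-\varepsilon_k$. Let $r_k:=x_k-\gamma_k$. Using $2D=Q+L$, both algorithms give, for $k\ge1$ and some $s_k\in\partial h(x_k)$,

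$$
v_k+s_k+\mu_k+Q\Delta x_k+\sigma\Delta\gamma_k=0,\qquad v_k=\nabla f(\gamma_k)-\varepsilon_k,\qquad\Delta\mu_k=Lx_k. \tag{12}
$$

The blocks of $\mu_k$ sum to zero. For $k\ge2$, taking differences and using the update of $v_k$ gives

$$
\Delta v_k+\Delta s_k+Lx_k+Q\Delta^2x_k+\sigma\Delta^2\gamma_k=0, \tag{13}
$$

$$
\Delta v_k=H\Delta\gamma_k-\Delta\varepsilon_k,\qquad r_k=\sigma\Delta v_k. \tag{14}
$$

Define the dual norms $|a|^2:=\sum_jn_j\|a_j\|^2$ and $|a|_*^2:=\sum_j\|a_j\|^2/n_j$. Both are Euclidean when $\sigma=1$. We will use

$$
|a|\le\|a\|_D,\quad\|a\|_{D^{-1}}\le|a|_*,\quad\|Qa\|_{D^{-1}}\le2\|a\|_D,\quad|Ha|_*^2\le M\|a\|_H^2\le M^2|a|^2.
$$

With $t_k:=\Delta^2\gamma_k+\Delta r_k$, set

$$
\begin{aligned}
S_k&:=\|x_k\|_L^2+\|r_k\|^2+\|\Delta x_k\|_D^2+\sigma\|\Delta\gamma_k\|^2,&\bar S_k&:=S_k+S_{k-1}+S_{k-2},\\
Z_k&:=\|\Delta\gamma_k\|_H^2+\|\Delta^2x_k\|_D^2+\sigma\|t_k\|^2,&Y_k&:=Z_k+\sigma\|\Delta\gamma_{k-1}\|_H^2.
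\end{aligned}
$$

For both values of $\sigma$, we have $|t_k|^2\le Z_k$. Tests (5) and (6) give

$$
|\varepsilon_k|_*\le\eta|\Delta\gamma_k|\le\eta\sqrt{S_k}. \tag{15}
$$

*Step 1: A sign-preserving decomposition.* Let $[m_k]_i$ be the point of the interval $[\min_j[\beta_j(k)]_i,\ \max_j[\beta_j(k)]_i]$ nearest to zero. This is the "minmod" operation familiar from slope limiters. Put $\tilde x_k:=x_k-\mathbf 1\otimes m_k$.

Every nonzero entry of $\tilde x_k$ or of $\mathbf 1\otimes m_k$ has the sign of the corresponding entry of $x_k$. Also, each entry of $\tilde x_k$ is at most the length of its interval in magnitude. Together with (2), these facts give

$$
s_k\in\partial h(\tilde x_k)\cap\partial h(\mathbf 1\otimes m_k),\qquad\|\tilde x_k\|_D^2\le\Gamma\|x_k\|_L^2. \tag{16}
$$

Since $\|s_{k-1}\|_\infty\le\lambda/J$, it follows that

$$
\langle\tilde x_k,\Delta s_k\rangle=h(\tilde x_k)-\langle\tilde x_k,s_{k-1}\rangle\ge0.
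$$

Take the inner product of (13) with $\tilde x_k$, and use $\langle\tilde x_k,Lx_k\rangle=\|x_k\|_L^2$. Cauchy–Schwarz and (16) yield

$$
\|x_k\|_L^2\le\Gamma\,\|\Delta v_k+Q\Delta^2x_k+\sigma(t_k-r_k+r_{k-1})\|_{D^{-1}}^2.
$$

By (14) and (15), both $|\Delta v_k|_*^2$ and $\|r_k\|^2$ are $\lesssim M\|\Delta\gamma_k\|_H^2+\eta^2(S_k+S_{k-1})$. Hence, for $k\ge3$,

$$
\|x_k\|_L^2+\|r_k\|^2\lesssim bY_k+\Gamma\eta^2\bar S_k. \tag{17}
$$

*Step 2: Successive differences.* Take the inner product of (13) with $2\Delta x_k$. Monotonicity of $\partial h$ gives $\langle\Delta x_k,\Delta s_k\rangle\ge0$. Since $\Delta x_k=\Delta\gamma_k+\Delta r_k$, the remaining terms are

$$
\begin{aligned}
2\langle\Delta x_k,Lx_k+Q\Delta^2x_k\rangle&=\Delta\big(\|x_k\|_L^2+\|\Delta x_k\|_Q^2\big)+\|\Delta x_k\|_L^2+\|\Delta^2x_k\|_Q^2,\\
2\langle\Delta x_k,\Delta v_k+\sigma\Delta^2\gamma_k\rangle&=\Delta\big(\|r_k\|^2+\sigma\|\Delta\gamma_k\|^2\big)+\sigma\|t_k\|^2+2\langle\Delta\gamma_k,\Delta v_k\rangle.
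\end{aligned}
$$

Moreover, $\|\Delta x_k\|_L^2\ge\frac12\Delta\|\Delta x_k\|_L^2+\frac14\|\Delta^2x_k\|_L^2$ and $Q+L/4\succeq D/2$. Define

$$
R_k^0:=\|x_k\|_L^2+\|r_k\|^2+\|\Delta x_k\|_{Q+L/2}^2+\sigma\|\Delta\gamma_k\|^2\in[S_k,2S_k].
$$

Using (14), we obtain

$$
\Delta R_k^0+\tfrac12Z_k\le2\langle\Delta\gamma_k,\Delta\varepsilon_k\rangle. \tag{18}
$$

We next sum the right side by parts. Let $e_k:=(I+\sigma H)^{-1}\varepsilon_k$. Then $\varepsilon_k=e_k+\sigma He_k$, and both $|e_k|_*$ and $\sigma\|e_k\|_H$ are at most $\eta\sqrt{S_k}$. For $k\ge3$, (14) gives $\Delta^2\gamma_k=t_k-\sigma(H\Delta^2\gamma_k-\Delta^2\varepsilon_k)$. Therefore

$$
\begin{aligned}
\langle\Delta\gamma_k,\Delta\varepsilon_k\rangle={}&\Delta\langle\Delta\gamma_k,e_k\rangle-\langle t_k,e_{k-1}\rangle\\
&+\sigma\langle H\Delta^2\gamma_k-\Delta^2\varepsilon_k,e_{k-1}\rangle+\sigma\langle H\Delta\gamma_k,\Delta e_k\rangle.
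\end{aligned}
$$

Put $R_k:=R_k^0-2\langle\Delta\gamma_k,e_k\rangle\in[S_k/2,3S_k]$. Apply Cauchy–Schwarz to the last three terms, using the $H$-seminorm wherever $H$ appears. Then (18) becomes

$$
\Delta R_k+\tfrac12Z_k\lesssim\eta\sqrt{\bar S_kY_k}+\eta^2\bar S_k. \tag{19}
$$

Fix $k_1>k_0\ge2$. In the rest of this step, sums run over $k_0<k\le k_1$. Put

$$
\Sigma:=\sum S_k,\qquad P:=S_{k_0}+S_{k_0-1}.
$$

Then $\sum\bar S_k\lesssim\Sigma+P$. Also $\sum Y_k\le2\sum Z_k+\sigma\|\Delta\gamma_{k_0}\|_H^2$, and by (14),

$$
\sigma\|\Delta\gamma_{k_0}\|_H^2=\sigma\langle\Delta\gamma_{k_0},r_{k_0}+\Delta\varepsilon_{k_0}\rangle\lesssim P.
$$

Summing (19) thus gives

$$
S_{k_1}+\sum Y_k\lesssim P+\eta\Big((\Sigma+P)\sum Y_k\Big)^{1/2}+\eta^2\Sigma.
$$

Absorb the square root by Young's inequality, and then apply (17). The result is

$$
S_{k_1}+\sum Y_k\lesssim P+\eta^2\Sigma,\qquad\sum\big(\|x_k\|_L^2+\|r_k\|^2\big)\lesssim b\,(P+\eta^2\Sigma). \tag{20}
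$$

*Step 3: The augmented Lagrangian.* Let

$$
\Lambda_k:=f(\gamma_k)+h(x_k)+\langle\mu_k,x_k\rangle+\langle v_k,r_k\rangle+\tfrac12\|x_k\|_L^2+\tfrac12\|r_k\|^2.
$$

Convexity gives $\Delta f(\gamma_k)\le\langle v_k+\varepsilon_k,\Delta\gamma_k\rangle$ and $\Delta h(x_k)\le\langle s_k,\Delta x_k\rangle$. The multiplier updates give

$$
\begin{aligned}
\Delta\big(\langle\mu_k,x_k\rangle+\tfrac12\|x_k\|_L^2\big)&=\langle\mu_k,\Delta x_k\rangle+\|x_k\|_L^2-\tfrac12\|\Delta x_k\|_L^2,\\
\Delta\big(\langle v_k,r_k\rangle+\tfrac12\|r_k\|^2\big)&=\langle v_k,\Delta r_k\rangle+\|r_k\|^2-\tfrac12\|\Delta r_k\|^2.
\end{aligned}
$$

Add these four relations and use (12), together with

$$
\sigma\langle\Delta\gamma_k,\Delta x_k\rangle+\tfrac12\|\Delta r_k\|^2=\tfrac\sigma2\big(\|\Delta x_k\|^2+\|\Delta\gamma_k\|^2\big).
$$

Since $Q+L/2\succeq D$ and $\langle\varepsilon_k,\Delta\gamma_k\rangle\le S_k/4$, we get

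$$
\Delta\Lambda_k\le-\tfrac14S_k+\tfrac32\big(\|x_k\|_L^2+\|r_k\|^2\big). \tag{21}
$$

Now expand the quadratic $f$ about $\gamma_k=\mathbf 1\otimes m_k+\tilde x_k-r_k$. By (16), $h(x_k)-h(\mathbf 1\otimes m_k)=\langle s_k,\tilde x_k\rangle$. Also $\langle\mu_k,x_k\rangle=\langle\mu_k,\tilde x_k\rangle$. With (12), this yields

$$
\begin{aligned}
F(m_k)-\Lambda_k={}&\langle Q\Delta x_k+\sigma\Delta\gamma_k,\tilde x_k\rangle-\langle\varepsilon_k,\tilde x_k-r_k\rangle\\
&+\tfrac12\|\tilde x_k-r_k\|_H^2-\tfrac12\|x_k\|_L^2-\tfrac12\|r_k\|^2.
\end{aligned}
$$

Both $\|\tilde x_k\|_D^2$ and $|\tilde x_k-r_k|^2$ are $\lesssim\Gamma S_k$. Hence the absolute value of $F(m_k)-\Lambda_k$ is $\lesssim bS_k$. Summing (21) and applying both parts of (20) gives

$$
F(m_{k_1})-F(m_{k_0})+\tfrac14\Sigma\le C_1b\,(P+\eta^2\Sigma),
$$

with $C_1$ absolute. Choose $\eta_0\le1/4$ so that $C_1\eta_0^2\le1/8$. Under (8),

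$$
F(m_{k_1})+\frac18\sum_{k=k_0+1}^{k_1}S_k\le F(m_{k_0})+C_1b\,(S_{k_0}+S_{k_0-1}). \tag{22}
$$

*Step 4: The rate.* Taking $k_0=2$ in (22) shows that $\sum_kS_k<\infty$. It also shows that $F(m_k)\le\bar F:=F(m_2)+C_1b(S_1+S_2)$ for all $k\ge2$. Let $\alpha$ correspond to this level in (3).

By (16), the sum $\xi_k$ of the blocks of $\nabla f(\mathbf 1\otimes m_k)+s_k$ belongs to $\partial F(m_k)$. By (12), $\xi_k$ is also the sum of the blocks of

$$
\varepsilon_k-H(\tilde x_k-r_k)-Q\Delta x_k-\sigma\Delta\gamma_k.
$$

Since $\|\sum_ja_j\|^2\le\mathrm{vol}\,\|a\|_{D^{-1}}^2$, we have $\|\xi_k\|^2\lesssim\mathrm{vol}\,(1+M^2\Gamma)S_k$. Convexity gives $F(m_k)-F^*\le\|\xi_k\|\,\mathrm{dist}(m_k,\arg\min F)$. Combining this with (3),

$$
F(m_k)-F^*\le\frac{\|\xi_k\|^2}{\alpha\,\mathrm{vol}}\lesssim\frac{1+M^2\Gamma}{\alpha}S_k. \tag{23}
$$

Let $\Theta_k:=\sum_{l>k}S_l$. Letting $k_1\to\infty$ in (22) and using (23) gives

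$$
\Theta_k\le C_2T(\Theta_{k-2}-\Theta_k),\qquad k\ge2,
$$

with $C_2$ absolute. Thus $\Theta_k$ contracts by the factor $C_2T/(1+C_2T)$ every two iterations.

Since $T\ge1$ and $\|\Delta x_k\|^2\le\Theta_{k-1}$, the sequence $x_k$ converges at the rate (9). By (16), $\tilde x_k\to0$, so the limit has the form $\mathbf 1\otimes\hat\beta$. By (23), $F(\hat\beta)=F^*$. □

For Remark 2, let $\lambda=0$ and take $m_k:=\sum_jd_j\beta_j(k)/\mathrm{vol}$. Then $s_k=0$, and (16) holds with $2/\nu\ge1$ in place of $\Gamma$. Inequality (3) holds globally for least squares. The rest of the proof is unchanged.

### B. Proof of Proposition 2

Scale so that $c=1$, and identify $\mathbb R^4$ with $\mathbb C^2$. Hermitian positive semidefinite matrices then become real positive semidefinite matrices of the same norm. On the ring, $d_j=2$, $\nu\le1$ and $\nu\Gamma\le\pi^2$. Put

$$
\kappa:=\nu\min\{1,9/M\}\le\frac{10\nu}{1+M},\qquad a_j:=\Big(\sqrt{1-\kappa/\nu},\ \sqrt{\kappa/\nu}\,e^{2\pi ij/J}\Big).
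$$

Each $a_j$ is a unit vector. Moreover, $(La)_j=2(\kappa a_j+g_j)$, where $a_j^*g_j=0$ and $\|g_j\|^2=\kappa(\nu-\kappa)$.

Choose $z$ with $|z|=1$ so that $w:=1-1/z$ has $|w|^2=\kappa/(2-\kappa)\in[\kappa/2,1]$. Since $2\,\mathrm{Re}\,w=|w|^2$, we have $\kappa/w+(2-\kappa)w=\kappa$. With $g_j':=(1/w-w)g_j$, it follows that

$$
(La)_j/w+w(Qa)_j=2(\kappa a_j+g_j'),\qquad\|g_j'\|^2\le8\nu. \tag{24}
$$

If $M\le9$, then $g_j'=0$, and we take $H_j:=2\min\{M,\nu\}I$.

If $M>9$, take $H_j:=2\phi_j\phi_j^*/\kappa$ with $\phi_j:=\kappa a_j-g_j'$. Then $H_ja_j=2\phi_j$ and $\|H_j\|/2\le\kappa+8\nu/\kappa\le M$. Here $\phi_j$ has the form $(\phi',\phi''e^{2\pi ij/J})$. Both $\phi'$ and $\phi''$ are nonzero, because $1/w-w$ is not real. Hence the $\phi_j$ span $\mathbb C^2$.

In both cases (7) holds and $\sum_jH_j\succ0$. Let $X_j:=H_j^{1/2}$ and $\hat\beta:=(2,2,2,2)^T$. The pooled design has full column rank, so the responses can be chosen with $\sum_j\nabla f_j(\hat\beta)=-\lambda\mathbf 1$. Then $\hat\beta$ is the unique Lasso solution. For $k\ge0$, define

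$$
\beta_j(k):=\hat\beta+z^ka_j,\qquad\mu_j(k):=-\nabla f_j(\hat\beta)-\frac\lambda J\mathbf 1+\frac{z^k}{w}(La)_j.
$$

The prices sum to zero and satisfy (4). All real coordinates of $\beta_j(k)$ are positive, so the residual is

$$
\varepsilon_j(k)=z^k\big[H_ja_j+(La)_j/w+w(Qa)_j\big].
$$

By (24), its norm is at most $4\kappa$. The step $\beta_j(k)-\beta_j(k-1)$ has constant length $|w|>0$, so the estimates do not converge. Test (5) nevertheless holds, because

$$
\frac{4\kappa}{2|w|}\le\sqrt{8\kappa}\le\frac{\pi\sqrt{80}}{\sqrt{\Gamma(1+M)}}\le\eta.\qquad\square
$$

### C. Proof of Proposition 3

Fix $j$ and $k$, and abbreviate $\varphi:=\varphi_{jk}$. This function is strongly convex with modulus $a:=2cd_j$. Let $u^*$ be its minimizer, let $u_0:=\beta_j(k-1)$, and let $u_l$ be the result of $l$ sweeps. Put

$$
\theta:=\frac B{2c},\qquad\rho:=\frac{\theta}{\sqrt{1+\theta^2}},\qquad g_l:=\varphi(u_l)-\varphi(u^*).
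$$

The optimality conditions of the coordinate steps read

$$
U_j\Delta u_l\in\partial\varphi(u_l),\qquad\text{where }\|U_j\|\le a\theta. \tag{25}
$$

Strong convexity, applied to each coordinate step and then to (25), gives

$$
g_{l-1}-g_l\ge\tfrac a2\|\Delta u_l\|^2,\qquad g_l\le\tfrac a2\theta^2\|\Delta u_l\|^2.
$$

Thus $g_l\le\rho^2g_{l-1}$. For $q\ge2$ it follows that $\|\Delta u_q\|^2\le2g_{q-1}/a\le\rho^{2q-4}\theta^2\|\Delta u_1\|^2$. Since $\theta\le\rho(1+\theta)$, for every $q\ge1$,

$$
\|\Delta u_q\|\le\rho^{q-1}(1+\theta)\|\Delta u_1\|. \tag{26}
$$

Let $e:=u_1-u^*$. By (25) and monotonicity of the subdifferential of the $\ell_1$-norm,

$$
a\|e\|^2+e^TH_je\le e^TU_je-e^TU_j(u_0-u^*).
$$

Because $e^TU_je\le\frac12e^TH_je$, this gives $\|e\|\le\theta\|u_0-u^*\|$. Hence $\|\Delta u_1\|\le(1+\theta)\|u_0-u^*\|$.

Put $\varepsilon:=U_j\Delta u_q$ and $\vartheta:=\rho^q(1+\theta)^3$. Using (26) and $a\|u_q-u^*\|\le\|\varepsilon\|$, we get

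$$
\|\varepsilon\|\le a\vartheta\|u_0-u^*\|\le a\vartheta\|u_q-u_0\|+\vartheta\|\varepsilon\|.
$$

If $\vartheta\le1/2$, then (5) holds with $\eta=4\vartheta$. Proposition 1 therefore applies with $M=B$ whenever

$$
4\rho^q(1+\theta)^3\sqrt{\Gamma(1+2\theta)}\le\eta_0. \tag{27}
$$

Under (a) with $C'\ge1$, we have $\theta\le1$ and $\rho^q\le\theta^q\le1/(2C'\sqrt\Gamma)$. So (27) holds for large $C'$.

Under (b), use $\log(1/\rho)\ge1/(2+2\theta^2)$ and $\Gamma\le J^3$. Again (27) holds for a large enough absolute $C'$. □

### D. Proof of Proposition 4

*Step 1: Reduction to a determinant.* Let $H_j=d_j\bar H$ with $\bar H\succeq0$, and let $\bar U$ be the strictly upper triangular part of $\bar H$. Define

$$
A:=2cI+\bar H,\qquad G:=-(A-\bar U)^{-1}\bar U,\qquad E:=-A(I-G^q)^{-1}G^q,
$$

$$
\Phi(w):=\bar H-wE+c\big(\nu/w+(2-\nu)w\big)I.
$$

The matrix $G$ is the Gauss–Seidel matrix of $A\succ0$. Its spectral radius is therefore below one, and $E$ is well defined. For $q=1$, $E=\bar U$. We claim that divergent data exist whenever

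$$
\det\Phi(w)=0\quad\text{for some }w\in\mathbb C\text{ with }0<|1-w|<1. \tag{28}
$$

The function $w^p\det\Phi(w)$ is a polynomial, nonzero at $w=0$, whose coefficients depend continuously on $\bar H$. Hence (28) persists, with a nearby root, when a sufficiently small multiple of $I$ is added to $\bar H$. The bounds on $B$ below leave room for this change, so we may assume $\bar H\succ0$.

Take $u\in\mathbb R^J$ with $Lu=\nu Du$ and $u^TDu=1$. Let $X_j:=H_j^{1/2}$, and choose the responses so that $X_j^Ty_j=d_ju_j\bar y$, where $\bar y\in\mathbb R^p$ is specified below. In this step, $O(1)$ denotes a quantity bounded independently of $k$ and $\bar y$.

Let $\beta^\circ$ minimize the smooth part of $\varphi_{jk}$. Subgradients of the penalty are bounded, so by (25) a sweep maps $\beta-\beta^\circ$ to $G(\beta-\beta^\circ)+O(1)$. After $q$ sweeps,

$$
A(\beta_j(k)-\beta^\circ)=E\,\Delta\beta_j(k)+O(1).
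$$

Multiplied by $d_j$, the left side is the gradient of that smooth part at $\beta_j(k)$, namely $\nabla f_j(\beta_j(k))+\mu_j(k)+c(Q\Delta x_k)_j$. Multiply the relation by $d_ju_j$ and sum over $j$. The vector $\xi_k:=\sum_jd_ju_j\beta_j(k)$ then satisfies $\xi_0=0$ and

$$
\bar H\xi_k+c\nu\sum_{l\le k}\xi_l+\big(c(2-\nu)I-E\big)\Delta\xi_k=\bar y+O(1).
$$

Suppose that $\limsup_k\|\xi_k\|^{1/k}<1/|1-w|$. Multiplying by $(1-w)^k$ and summing over $k\ge1$ gives

$$
\Phi(w)\sum_{k\ge1}(1-w)^k\xi_k=\frac{1-w}{w}\,\bar y+O(1).
$$

Let $\phi\ne0$ satisfy $\phi^T\Phi(w)=0$. Then $\phi^T\bar y=O(1)$, which fails for a suitable large real $\bar y$. For that choice, $\limsup_k\|\xi_k\|^{1/k}\ge1/|1-w|>1$. It remains to establish (28).

*Step 2: One sweep.* Let $p=3$, $a:=300\sqrt\nu$ and $\bar H:=ca\mathbf 1\mathbf 1^T$. Then $\|\bar U\|\le\|\bar H\|=900c\sqrt\nu$. With $g:=(\nu/w+(2-\nu)w)/a$, direct expansion gives

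$$
\det\frac{\Phi(w)}{ca}=g^3+3g^2+3gw+w^2=\frac{(g+w)^3-(1-w)g^3}{w}.
$$

Using principal roots, define

$$
\theta(w):=\frac1{1-e^{2\pi i/3}(1-w)^{1/3}},\qquad Z(w):=2-\nu+a\theta(w).
$$

The determinant vanishes if $g=-w\theta(w)$. This holds when

$$
w=i\sqrt\nu\,Z(w)^{-1/2}. \tag{29}
$$

Now $\theta(0)=1/2+i/(2\sqrt3)$. On the disc $|w|\le0.1$ we have $|(1-w)^{1/3}-1|\le0.035$, and hence $|\theta(w)-\theta(0)|\le0.013$. On this disc, therefore,

$$
\mathrm{Re}\,Z\ge144\sqrt\nu\ge100\nu,\qquad\mathrm{Im}\,Z\ge81\sqrt\nu,\qquad|Z|\le2+180\sqrt\nu\le257.
$$

So the right side of (29) maps the disc continuously into itself and never vanishes. By Brouwer's theorem, (29) has a solution with $0<|w|\le0.1$. For this solution,

$$
\mathrm{Re}\,\frac1w=\frac{\mathrm{Im}\sqrt Z}{\sqrt\nu}\ge\frac{\mathrm{Im}\,Z}{2\sqrt{\nu|Z|}}>\frac12.
$$

This is equivalent to $|1-w|<1$, so (28) holds.

*Step 3: Several sweeps.* Let $q\ge2$. It suffices to verify (28) for a complex Hermitian $\bar H$. To see this, replace each entry by its real $2\times2$ representation. This preserves norms and positive semidefiniteness. It commutes with taking the strictly upper triangular part, because the diagonal is real. Finally, the determinant of the enlarged $\Phi(w)$ has the original determinant as a factor.

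Let $n:=q+2$ and $\theta:=\pi/(2n)$. Let $\Pi$ be the $n\times n$ cyclic shift, with ones at $(l,l+1)$ and $(n,1)$. Put

$$
H_0:=2\cos\theta\,I-e^{i\theta}\Pi-e^{-i\theta}\Pi^T.
$$

Its eigenvalues are $2\cos\theta-2\cos(\theta+2\pi l/n)$ for $0\le l<n$. Thus $0\preceq H_0\preceq4I$, and its kernel is spanned by $v:=\mathbf 1/\sqrt n$.

Let $U_0$ be the strictly upper triangular part of $H_0$, so that $\|U_0\|\le2$. The matrix $-U_0$ has $e^{i\theta}$ on the superdiagonal and one further entry, at $(1,n)$. That entry does not contribute to powers $q\ge2$. Hence

$$
\zeta:=v^*(-U_0)^qv=\frac{2e^{iq\theta}}n,\qquad\mathrm{Im}\,\zeta\ge\frac{\sqrt2}n.
$$

Put $\omega:=\sqrt{\nu/2}$, define $\tau>0$ by $\omega=\frac12\tau^q\,\mathrm{Im}\,\zeta$, and take $\bar H:=2c\tau H_0$. Then $\tau\le(n\sqrt\nu)^{1/q}\le2\nu^{1/(2q)}$. So $\|\bar H\|$ and $\|\bar U\|$ are at most $16c\,\nu^{1/(2q)}$.

Now let $\nu\to0$ with $q$ fixed, so that $\tau\to0$. Then $E=-2c\tau^q[(-U_0)^q+O(\tau)]$. Substitute $w=i\omega(1+\tau^q\chi)$, where $|\chi+\zeta/2|\le1$. Uniformly on this disc,

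$$
\frac{\Phi(w)}{2c\tau}=H_0+i\omega\tau^{q-1}\big[2\chi I+(-U_0)^q+O(\tau)\big].
$$

For small $\tau$, the block of this matrix on $v^\perp$ is invertible, with bounded inverse. Its Schur complement, divided by $i\omega\tau^{q-1}$, is holomorphic in $\chi$ and equals $2\chi+\zeta+O(\tau)$. By Rouché's theorem, it vanishes at some $\chi=-\zeta/2+O(\tau)$. The corresponding $w$ tends to zero and satisfies

$$
1-|1-w|^2=2\,\mathrm{Re}\,w-|w|^2=\omega\tau^q\big(\tfrac12\mathrm{Im}\,\zeta+O(\tau)\big)>0.
$$

The implied constants depend only on $q$. Hence (28) holds for all $\nu\le\nu_q$, for some $\nu_q>0$. □
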